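\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ek}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\title{The Optimal Variance of\\Continuous Unbiased Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A particle filter estimates the likelihood of a state-space model without bias, but resampling
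makes the estimate jump as the parameters vary under a fixed seed. We construct an estimator
that is positive, unbiased, and Lipschitz in the parameters. It works in any state dimension
and needs a simulator, but no transition density. Suppose the model forgets its driving noise
exponentially fast. With $T$ observations and expected cost $O(NT)$, where $N\ge T$, the
relative error has variance $O(T/N)$. Its increment between two models at distance $\delta$
has variance
\[
 O\!\left(T\delta^2/N\right).
\]
Both orders are optimal, even against biased and discontinuous estimators. The construction
shifts all resampling decisions by one shared phase and integrates over that phase, an idea
taken from pointwise replicable learning. Each particle then carries an interval of phases,
and its weight is proportional to the length of the interval. This already gives bounds
polynomial in $T$ under a standard stability condition. A renewal decomposition makes the
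dependence on $T$ linear.
\end{abstract}

\section{Introduction}
An unbiased likelihood estimate can be a poor function to optimize. Run a particle filter at
two nearby parameter values with the same seed. A few resampling decisions change, and the
estimate jumps. Differentiating the program with those decisions held fixed misses the jumps
and gives a biased gradient.

Malik and Pitt~\cite{MP} removed the jumps for a scalar state by sorting the particles and
interpolating between them. Lee~\cite{Lee} took up the multivariate problem. The survey of
Kantas et al.~\cite[Section 5.1.1]{KDS} records that the extensions then known either lose
continuity or have quadratic cost in the number of particles. Many differentiable particle
filters have followed, but to our knowledge the underlying question has remained open.
Given only a simulator, in any dimension, can a continuous estimator keep the unbiasedness,
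the linear cost, and the variance of the ordinary filter?

We show that it can for models with exponentially decaying memory, and we determine how smooth
its error can be. Let $R=\widehat Z/Z$ be the ratio of the estimate to the likelihood.
At expected cost $O(N)$ per observation, any two models $\phi,\phi'$ satisfy
\begin{equation}\label{eq:rate}
 \E\bigl(R(\phi)-1\bigr)^2\le C\,\frac TN,\qquad
 \E\bigl(R(\phi)-R(\phi')\bigr)^2\le C\,\frac TN\,\|\phi-\phi'\|^2 .
\end{equation}
The first bound has the order known for the discontinuous filter~\cite{CDG}. The second says
that derivatives of the error are no larger in order than the error itself. Neither order
can be improved.

\paragraph{Why continuity is difficult.}
A perturbation of size $\delta$ changes about a $\delta$ fraction of the resampling decisions.
Each change has full size, so the increment of the estimate has variance proportional to
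$\delta$, where \eqref{eq:rate} requires $\delta^2$. Interpolating between particles generally
introduces bias. Softening the decisions can preserve the mean, but particles that would have
died must then be simulated. Their number must not compound over time, and neither may the
sensitivity of their weights. Finally, population control makes every decision depend on all
the other particles.

\paragraph{The construction and its two stages.}
We attach a random arc of the circle to every possible birth. The length of the arc is the
probability of the birth. A common phase determines which births occur, and we average over a
range of phases of length $1/(2T)$. A particle is alive on the intersection of the arcs of its
ancestors. This set is an interval whose left endpoint does not depend on the model.
A perturbation therefore enters through its \emph{square}, and earlier perturbations are
inherited without amplification (Lemma~\ref{lem:phase}). The result is an unbiased Lipschitz
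filter with polynomial dependence on the horizon (Theorem~\ref{thm:base}).

We then write the likelihood as a sum of products of weights of time windows. Long windows
have exponentially small relative weight. An independent base filter estimates each weight,
and the exponential decay absorbs the polynomial losses (Theorem~\ref{thm:upper}).

\paragraph{Relation to earlier work.}
The shared phase comes from Zhang's work on pointwise replicable learning~\cite{Zhang}.
That paper rounds a vector $q$ along the curve $t\mapsto(\one\{(U_i+t)\bmod1<q_i\})_i$.
Its Lemma C.2 shows that, after integration in $t$, a linear statistic responds to a change of
$q$ through a sum of squares. The coordinates there are independent and are rounded once.
We carry this effect through a random genealogy whose rounding probabilities depend on
earlier roundings. We keep the whole integral, so Zhang's record-time selection is not needed.
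Integrating out a variable before differentiating is also the principle of smoothed
perturbation analysis~\cite{GH}.

Transport and diffusion resampling~\cite{CTDD,AZ} are differentiable and consistent, but they
are biased at finite $N$ and use all pairs of particles. The recent relaxation of systematic
resampling in~\cite{CC} is also biased. Unbiased differentiable estimators are known at
quadratic cost when transition densities can be evaluated~\cite{Ait,LDS}. One can also freeze
the genealogy at a reference parameter and reweight it~\cite{SLS,SW,Tan}. The version
in~\cite{Tan} needs only a simulator. Such estimates are accurate only near the reference
value, and their derivative there is a path-space score estimator, whose variance generally
grows at least like $T^2/N$~\cite{PDS}. Discounting old weights trades this variance for bias.
Backward smoothers attain order $T/N$ for additive functionals using transition densities or
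exact couplings~\cite{OW,DC}, but they do not produce a continuous likelihood estimate.

Several ingredients below are classical. Branching filters and their martingales appear
in~\cite{CDL,DM}. The window expansion is that of Fortuin and Kasteleyn~\cite{FK}, and its
cut points are the regeneration times used for processes with long memory~\cite{Ber,CFF}.
Computing an expensive term with small probability follows~\cite{RG}. The lower bound uses
Bakhvalov's random-sign argument~\cite{Bak}.

\paragraph{Reading order.}
Section~\ref{sec:model} defines the problem and states the rate. Section~\ref{sec:base}
describes the base filter in the order in which it runs. Sections~\ref{sec:renewal}
and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:ssm} applies them to
state-space models. The appendices contain all proofs.

\section{Model and optimal variance}\label{sec:model}
Let $\xi_1,\ldots,\xi_T$ be independent noise variables with known laws on arbitrary measurable
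spaces. A \emph{window} is a set $I=(j,k]=\{j+1,\ldots,k\}$ with $0\le j<k\le T$.
A \emph{model} $\phi$ assigns to each window a bounded measurable function $\phi_I$ of
$(\xi_i)_{i\in I}$. Fix $K>0$ and $\rho\in(0,1)$, and put
\[
 Z(\phi)=\E\exp\sum_I\phi_I,\qquad
 \|\phi\|=\max_I\rho^{-|I|}\sup|\phi_I|,\qquad
 \cM=\{\phi:\|\phi\|\le K\}.
\]

State-space likelihoods have this form. Let $X_0=x_*$ and
$X_k=F_k^\theta(X_{k-1},\xi_k)$, and let $\ell_k^\theta(x)$ be the log-density of the $k$th
observation in state $x$. Write $X^j_k$ for the state at time $k$ when the simulator is
restarted from $x_*$ at time $j$. Define
\begin{equation}\label{eq:ssm}
 \phi^\theta_{(k-1,k]}=\ell_k^\theta(X_k^{k-1}),\qquad
 \phi^\theta_{(j,k]}=\ell_k^\theta(X_k^j)-\ell_k^\theta(X_k^{j+1})\quad(j\le k-2).
\end{equation}
The sum over $j$ telescopes to $\ell_k^\theta(X_k)$, so $Z(\phi^\theta)$ is the likelihood.
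Section~\ref{sec:ssm} gives conditions under which $\phi^\theta\in\cM$.

\begin{definition}[Seeded estimator]
A seeded estimator is a measurable algorithm that reads a random seed, evaluates functions
$\phi_I$ at points of its choice, and returns a number $\widehat Z(\phi)$. The same seed is
used for every model. Evaluating $\phi_I$ costs $|I|$. Reading one coordinate of the seed, or
performing one real arithmetic operation or exponentiation, costs one. The estimator is
\emph{Lipschitz} if $\phi\mapsto\widehat Z(\phi)$ is Lipschitz on $\cM$ for every seed, with a
constant that does not depend on the seed. We write $R(\phi)=\widehat Z(\phi)/Z(\phi)$.
\end{definition}

\begin{theorem}[Optimal variance]\label{thm:main}
There is a constant $C=C(K,\rho)$ with the following property. For all integers $N\ge T\ge1$,
some positive, unbiased, Lipschitz seeded estimator has expected cost at most $CNT$ on every
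model in $\cM$ and satisfies \eqref{eq:rate} for all $\phi,\phi'\in\cM$.
Both orders in \eqref{eq:rate} are optimal, in the sense of Theorem~\ref{thm:lower}.
\end{theorem}

\paragraph{Conventions.}
A prime marks the same object computed for a second model with the same seed.
Constants $C,c>0$ may change between occurrences. In Section~\ref{sec:base} and its proofs
they depend only on the stability constant $b$. Elsewhere they depend only on $K$ and $\rho$,
unless stated otherwise.

\section{Constructing the base filter}\label{sec:base}
The base filter does not require decaying memory. Its input is a sequence of measurable
\emph{potentials} $g_k(\xi_1,\ldots,\xi_k)\in[0,1]$, $1\le k\le T$. Put $Z_0=1$ and
$Z_k=\E[g_1\cdots g_k]$, assume $Z_T>0$, and define
\[
 \lambda_k=\frac{Z_k}{Z_{k-1}},\qquad \bar g_k=\frac{g_k}{\lambda_k},\qquad
 \eta_k(f)=\E[f\,\bar g_1\cdots\bar g_{k-1}],\qquad
 \pi_k(f)=\E[f\,\bar g_1\cdots\bar g_k].
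\]
Thus $\eta_k$ and $\pi_k$ are the predictive and posterior laws of the noise path.
Let $\Ek_k$ denote integration over $\xi_{k+1},\ldots,\xi_T$. For $b\ge1$, call the potentials
\emph{$b$-stable} if
\begin{equation}\label{eq:stable}
 \lambda_k\ge1/b,\qquad \sup\Ek_k[\bar g_k\cdots\bar g_n]\le b
 \qquad(1\le k\le n\le T).
\end{equation}
Conditions of this kind underlie the linear variance bound for ordinary filters.

\subsection{Index the randomness by a tree}
Given $N$, $T$, and $b$, set
\[
 B=\lceil4b\rceil,\qquad \kappa=\frac1{2T}.
\]
Take $N$ roots and give every node $B$ children, down to generation $T$. Let $\cT_k$ be
generation $k$, so that $\cT_1$ is the set of roots. The seed assigns to each $v\in\cT_k$ a copy
$\xi_v$ of $\xi_k$ and a uniform variable $U_v$ on $[-1/2,1/2)$. All these variables are
independent. Let $x_v$ be the sequence of noises on the path from the root to $v$.
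Let $\cF_k$ be generated by the first $k$ generations, with $\cF_0$ trivial.

\subsection{Give each particle an interval of phases}
Every root starts with the interval $A_v=[0,\kappa)$. The weight of a node is
$w_v=|A_v|/\kappa$. For $k=1,\ldots,T$, compute
\begin{equation}\label{eq:q}
 \nu_k=\frac1{2b}+\frac1N\sum_{v\in\cT_k}w_vg_k(x_v),\qquad
 q_v=\frac{g_k(x_v)}{B\nu_k}\le\frac12\quad(v\in\cT_k).
\end{equation}
A child $u$ of $v$ is born at phase $t\in A_v$ when $(t-U_u)\bmod1<q_v$. Since
$q_v,\kappa\le1/2$, the set of these phases is the interval
\begin{equation}\label{eq:interval}
 A_u=A_v\cap[U_u,\,U_u+q_v).
\end{equation}
For a function $f$ of the first $k$ noises, the filter returns
\begin{equation}\label{eq:output}
 \widehat\gamma_k(f)=\frac{\nu_1\cdots\nu_{k-1}}N\sum_{v\in\cT_k}w_v\,g_k(x_v)f(x_v).
\end{equation}
A node is \emph{live} if its interval is nonempty. The algorithm visits only live nodes and
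their children. For the analysis, all quantities are defined on the whole tree.

\paragraph{What makes the weights stable?}
The next lemma tracks weight, population, and squared discrepancy across one birth.

\begin{lemma}[Phase comparison along a lineage]\label{lem:phase}
Run the filter on $g$ and $g'$ with the same seed. There are bounded variables
$y_v\ge(w_v-w_v')_+^2$, equal to zero at the roots, with the following property.
If $u$ is a child of $v\in\cT_k$, then $y_u$ is determined by $\cF_k$ and $U_u$, and
\begin{align}
 \E[w_u\mid\cF_k]&=q_vw_v,\label{eq:weightstep}\\
 \Pp\{u\text{ is live}\mid\cF_k\}&\le q_v\one\{v\text{ is live}\}+\kappa w_v,\label{eq:livestep}\\
 \E[y_u\mid\cF_k]&=q_vy_v+\kappa^{-1}w_v(q_v-q_v')_+^2.\label{eq:energystep}
\end{align}
\end{lemma}
All three quantities are inherited with the same factor $q_v$. Extra particles and squared
discrepancies therefore accumulate additively. With our choice of $\kappa$, the extra
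particles created during all $T$ generations number $O(N)$.

\subsection{Certify cost and smoothness together}
Measure the distance between two sequences of potentials by
\[
 D^2=\sum_{k=1}^T\Bigl[(\eta_k+\eta_k')\bigl((g_k-g_k')^2\bigr)+(\lambda_k-\lambda_k')^2\Bigr].
\]

\begin{theorem}[Base filter]\label{thm:base}
Let $|f|,|f'|\le1$. The output $\widehat\gamma_T(f)$ has mean $\E[fg_1\cdots g_T]$.
It is Lipschitz in $(g,f)$ for the supremum norm, uniformly in the seed.
There is an integer $C_0=C_0(b)\ge1$ such that, if $g,g'$ are $b$-stable and $N\ge C_0T^3$,
then each generation has at most $CN$ live nodes in expectation, and
\begin{align}
 \Var\frac{\widehat\gamma_T(f)}{Z_T}&\le\frac{CT}N,\label{eq:basevar}\\
 \Var\left(\frac{\widehat\gamma_T(f)}{Z_T}-\frac{\widehat\gamma_T'(f')}{Z_T'}\right)
 &\le\frac CN\Bigl[T^2D^2+T\,\pi_T\bigl((f-f')^2\bigr)\Bigr].\label{eq:basediff}
\end{align}
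\end{theorem}
The potentials may vanish, and neither run uses the other model. The proof is in
Appendix~\ref{app:base}.

\section{Make the horizon cost linear}\label{sec:renewal}
Return to a model in $\cM$. Add the constant $K\rho^{|I|}$ to each $\phi_I$. This multiplies
$Z$ by a known factor, which we divide out at the end, and it preserves differences between
models. In this section and Appendix~\ref{app:renewal} we therefore assume
\begin{equation}\label{eq:positive}
 0\le\phi_I\le2K\rho^{|I|}.
\end{equation}

\paragraph{Split the likelihood at cuts.}
For a window $I=(j,k]$, put $H_I=\exp\sum_{J\subseteq I}\phi_J$ and $V_I=\E H_I$.
Set $H_\varnothing=1$. Given the noise, declare each window $J\subseteq I$ \emph{open},
independently, with probability $1-e^{-\phi_J}$. A window \emph{covers} an integer $l$ if it
contains both $l$ and $l+1$. An integer covered by no open window is a \emph{cut}.
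Let $\iota_I$ be the conditional probability that no $l$ with $j<l<k$ is a cut, and put
$\zeta_I=\E[H_I\iota_I]$.

The probability of a given open family, multiplied by $H_I$, is the product of
$e^{\phi_J}-1$ over its members. This product factors at every cut. Decomposing at the first
cut, or at all cuts, gives
\begin{equation}\label{eq:renewal}
 H_{(j,k]}=\sum_{l=j+1}^kH_{(j,l]}\,\iota_{(j,l]}\,H_{(l,k]},\qquad
 V_I=\sum_{\mathcal P}\prod_{J\in\mathcal P}\zeta_J,
\end{equation}
where $\mathcal P$ ranges over the partitions of $I$ into windows. The first identity computes
$\iota_I$ from the values $\phi_J$ in $O(|I|^2)$ operations.

\paragraph{Estimate each window separately.}
Put $\Lambda=2K\sum_{m\ge1}m\rho^m$ and $b=e^\Lambda$. Replacing $N$ by $\max(N,C_0)$, assume
$N\ge C_0$. For a window $I$ of length $m$, set
\[
 N_m=\bigl\lceil\max(Nm^{-5},\,C_0m^3)\bigr\rceil,\qquad \alpha_m=Nm^{-5}/N_m.
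\]
Let $\chi_I$ be a Bernoulli variable with mean $\alpha_m$. If $\chi_I=1$, run the base filter on
the noises in $I$, with horizon $m$, with $N_m$ roots, and with potentials
\begin{equation}\label{eq:potentials}
 g_k=\exp\Bigl(-\Lambda+\sum_{J\subseteq I:\ \max J=k}\phi_J\Bigr)\in[1/b,1],\qquad k\in I.
\end{equation}
Write $\widehat\gamma_I$ for its final output. All coins and all filter seeds are independent,
and together they form the seed of the estimator. Compute
\begin{equation}\label{eq:final}
 \widehat\zeta_I=\frac{\chi_I}{\alpha_m}\,e^{\Lambda m}\,\widehat\gamma_I(\iota_I),\qquad
 \widehat V_0=1,\qquad \widehat V_k=\sum_{j<k}\widehat V_j\,\widehat\zeta_{(j,k]},
\end{equation}
and return $\widehat Z=\widehat V_T$. The recursion can be run as the observations arrive.

\begin{theorem}[Upper bound with linear horizon cost]\label{thm:upper}
For $N\ge T$, the estimator \eqref{eq:final} is unbiased, Lipschitz, and at least one.
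Its expected cost is at most $CNT$, and it satisfies \eqref{eq:rate}.
\end{theorem}

\section{Why both rates are necessary}\label{sec:lower}
The obstruction already appears in models with no memory. Hide independent signs in the
windows of length one. An estimator of cost $NT$ leaves many signs unread, and they contribute
an unpredictable factor to the likelihood.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let the noises be uniform on $[0,1)$, and let $N\ge T$. Every seeded estimator with expected
cost at most $NT$ on each model in $\cM$ satisfies $\E(R(\phi)-1)^2\ge cT/N$ for some
$\phi\in\cM$. Suppose also that $\Pp\{R(0)\ge1/2\}\ge3/4$ at the zero model. Then for each
$\delta\in(0,K]$ there is a model with $\|\phi\|=\delta$ and
\[
 \E\bigl(R(\phi)-R(0)\bigr)^2\ge c\,T\delta^2/N.
\]
\end{theorem}
Neither unbiasedness nor continuity is assumed. The condition at the zero model excludes
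estimators such as $\widehat Z\equiv0$.

\section{Consequences for state-space models}\label{sec:ssm}
Smooth contractive simulators satisfy the hypothesis of Theorem~\ref{thm:main}.

\begin{proposition}[Contractive simulators]\label{prop:ssm}
Let the state space and the parameter space $\Theta$ be convex subsets of Euclidean spaces,
and let the state space have diameter at most $L$. Suppose that, for all $k$ and all noise
values, the maps $F_k,\partial_xF_k,\ell_k,\partial_x\ell_k$ are $L$-Lipschitz in $(x,\theta)$, and
\[
 |\ell_k|\le L,\qquad \|\partial_x\ell_k\|\le L,\qquad \|\partial_xF_k\|\le\rho^2.
\]
Then there is $K=K(L,\rho)$ such that the models \eqref{eq:ssm} satisfy
\begin{equation}\label{eq:family}
 \|\phi^\theta\|\le K,\qquad \|\phi^\theta-\phi^{\theta'}\|\le K|\theta-\theta'|.
\end{equation}
Evaluating $\phi_I^\theta$ takes $O(|I|)$ calls to the simulator and the observation density.
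\end{proposition}
An example of such dynamics is $X_k=\tanh(A_\theta X_{k-1}+\xi_k)$, with $A_\theta$ Lipschitz
in $\theta$ and $\|A_\theta\|\le\rho^2$. The noise law is arbitrary, so a transition density
need not exist.

\begin{corollary}[Pathwise gradients]\label{cor:gradient}
Let $\Theta$ be open, suppose \eqref{eq:family} holds, and use the estimator of
Theorem~\ref{thm:main}. At Lebesgue-almost every $\theta$, it is almost surely differentiable, and
\[
 \E\nabla\widehat Z=\nabla Z,\qquad \E\nabla\log\widehat Z=\nabla\E\log\widehat Z.
\]
At these points, for every unit vector $\mathbf u$ and every $t>0$,
\[
 \E(\partial_{\mathbf u}R)^2\le\frac{CT}N,\qquad
 \Pp\left\{|\partial_{\mathbf u}\log\widehat Z-\partial_{\mathbf u}\log Z|
       >t\sqrt{T/N}\right\}\le\frac C{t^2}+\frac{CT}N.
\]
\end{corollary}
Thus differentiating the program estimates the score with error of order $\sqrt{T/N}$.
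It also gives an unbiased gradient of the lower bound $\E\log\widehat Z\le\log Z$, an objective
of the type used in variational sequential Monte Carlo~\cite{NLRB}.

\section{Conclusion}
For models with exponentially decaying memory, continuity of an unbiased likelihood estimate
costs only a constant factor. Phase integration gives continuous weights whose sensitivity
grows polynomially with the horizon. Renewal reduces that growth to the optimal linear order.

The results have three limits. Under \eqref{eq:stable} alone we obtain the polynomial bound
\eqref{eq:basediff} for $N\ge C_0T^3$, and we do not claim that its powers of $T$ are optimal.
The estimator is Lipschitz but in general not continuously differentiable. Finally, the
constants grow quickly with $K$, which may itself grow with the dimension, and we make no claim
about practical performance.

\appendix
\section{Proof roadmap}
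Appendix~\ref{app:phase} proves Lemma~\ref{lem:phase} and shows how its one-step relations
propagate through the tree. Appendix~\ref{app:base} applies that propagation to squared
discrepancies and to live nodes, which proves Theorem~\ref{thm:base}.
Appendix~\ref{app:renewal} deduces Theorem~\ref{thm:upper} from it.
Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower} independently. The last two theorems
together are Theorem~\ref{thm:main}. Appendix~\ref{app:ssm} proves the statements of
Section~\ref{sec:ssm}.

\section{Phase intervals and their propagation}\label{app:phase}
\begin{proof}[Proof of Lemma~\ref{lem:phase}]
For $t\in[0,\kappa)$ and $0\le p\le q\le1/2$, the interval $(t-q,t-p]$ lies in the range
of $U_u$. Hence $t\in[U_u+p,U_u+q)$ with probability $q-p$. If $p$, $q$, and an interval
$A\subseteq[0,\kappa)$ are determined by $\cF_k$, integration in $t$ gives
\begin{equation}\label{eq:fubini}
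 \E\bigl[\,|A\cap[U_u+p,U_u+q)|\bigm|\cF_k\bigr]=(q-p)|A|.
\end{equation}
This proves \eqref{eq:weightstep}. If $v$ is live, then $u$ is live only when $U_u$ falls in a
set of length at most $q_v+|A_v|$. This proves \eqref{eq:livestep}.

For a child $u$ of $v$, let $S_u=[U_u+q_v',U_u+q_v)$, which is empty when $q_v'\ge q_v$.
Write $s\preceq v$ when $s$ is a non-root node on the path to $v$, including $v$ itself. Define
\[
 y_v=\kappa^{-2}\sum_{s\preceq v}|S_s|\,|A_v\cap S_s|.
\]
The arcs in \eqref{eq:interval} have the same left endpoints in both runs. For a non-root $v$,
choose $s\preceq v$ whose primed arc has the smallest right endpoint. A point of
$A_v\setminus A_v'$ lies at or beyond some primed right endpoint, and hence at or beyond this
one. It also lies in the unprimed arc of $s$. Thus $A_v\setminus A_v'\subseteq A_v\cap S_s$, and
\[
 \kappa^2(w_v-w_v')_+^2\le|A_v\cap S_s|^2\le|S_s|\,|A_v\cap S_s|\le\kappa^2y_v.
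\]
Now let $u$ be a child of $v$. For $s\preceq v$, equation \eqref{eq:fubini} shows that
$|A_u\cap S_s|$ has conditional mean $q_v|A_v\cap S_s|$. The one new term involves
$A_u\cap S_u=A_v\cap S_u$, whose length has conditional mean $(q_v-q_v')_+\kappa w_v$.
Since $|S_u|=(q_v-q_v')_+$, summing proves \eqref{eq:energystep}.
\end{proof}

Define
\[
 a_k=\frac{\nu_1\cdots\nu_k}{Z_k},\qquad z_k=\frac{\widehat\gamma_k(1)}{Z_k},\qquad
 W_k=\sum_{v\in\cT_k}w_v,\qquad a_0=z_0=1.
\]
These variables are bounded because the tree is finite, and $a_k>0$. Equations \eqref{eq:q}
and \eqref{eq:weightstep} give
\begin{equation}\label{eq:identities}
 Ba_kq_v=a_{k-1}\bar g_k(x_v),\qquad \E[W_k\mid\cF_{k-1}]\le N,\qquad
 a_k=z_k+\beta_ka_{k-1},
\end{equation}
where $v\in\cT_k$ and $\beta_k=1/(2b\lambda_k)$. Stability implies $\beta_k\le1/2$.

\begin{lemma}[Martingale and second moments]\label{lem:martingale}
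Let $n\le T$, and let $f$ be a function of the first $n$ noises with $|f|\le1$. Put
\begin{equation}\label{eq:martingale}
 h_k=\Ek_k[f\,\bar g_k\cdots\bar g_n],\qquad M_0=\pi_n(f),\qquad
 M_k=\frac{a_{k-1}}N\sum_{v\in\cT_k}w_vh_k(x_v)\quad(1\le k\le n).
\end{equation}
Then $(M_k)$ is a martingale with $M_n=\widehat\gamma_n(f)/Z_n$. If $g$ is $b$-stable and
$N\ge8b^2T$, then $\E a_k^2\le8$ for all $k$, and $\Var M_n\le8b^2T/N$.
\end{lemma}
\begin{proof}
Given $\cF_k$, the weight of a child is independent of its noise. The martingale property
follows from \eqref{eq:weightstep}, the first identity in \eqref{eq:identities}, and
$h_k=\bar g_k\Ek_kh_{k+1}$. Given $\cF_{k-1}$, the summands of $M_k$ are independent.
Since $|h_k|\le b$ and $w_v^2\le w_v$,
\[
 \Var M_n\le\frac{b^2}N\sum_{k=1}^n\E a_{k-1}^2.
\]
Let $A=\max_k\E z_k^2$. The recursion for $a_k$ gives $\E a_k^2\le4A$. Taking $f=1$ above
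yields $A\le1+4b^2TA/N\le1+A/2$. Hence $A\le2$, and both bounds follow.
\end{proof}

The next lemma propagates any relation of the form found in Lemma~\ref{lem:phase}.
Call bounded variables $\omega_v\ge0$ \emph{marks with sources} $\sigma_v\ge0$ if every root has
the same constant mark $\omega_0$ and the following holds for each child $u$ of $v\in\cT_k$.
The source $\sigma_v$ is determined by $\cF_k$, the mark $\omega_u$ is determined by $\cF_k$ and
$U_u$, and
\[
 \E[\omega_u\mid\cF_k]\le q_v\omega_v+\sigma_v.
\]
Write $\Sigma_k=\sum_{v\in\cT_k}\sigma_v$.

\begin{lemma}[Propagation of marks]\label{lem:marks}
Let $g,g'$ be $b$-stable, and let $N\ge T\ge n$. For a bounded function $\psi\ge0$ of the first
$n$ noises, put $Y=a_{n-1}\sum_{v\in\cT_n}\omega_v\psi(x_v)$. Then
\begin{align}
 \E Y&\le N\omega_0\eta_n(\psi)+C\|\psi\|_\infty\sum_{k=1}^{n-1}\E[a_k\Sigma_k],\label{eq:marks1}\\
 \E[a_{n-1}'Y]&\le CN\omega_0\eta_n(\psi)+C\|\psi\|_\infty\sum_{k=1}^{n-1}\E[a_ka_k'\Sigma_k].
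 \label{eq:marks2}
\end{align}
\end{lemma}
\begin{proof}
Let $\psi_k=\Ek_k[\psi\,\bar g_k\cdots\bar g_{n-1}]$, so that $\psi_n=\psi$ and
$\psi_k\le b\|\psi\|_\infty$. Put $Y_0=0$ and
$Y_k=a_{k-1}\sum_{v\in\cT_k}\omega_v\psi_k(x_v)$. The martingale calculation now gives
\begin{equation}\label{eq:drift}
 \E[Y_{k+1}\mid\cF_k]\le Y_k+\Xi_k,\qquad
 \Xi_0=N\omega_0\eta_n(\psi),\qquad \Xi_k=Bb\|\psi\|_\infty a_k\Sigma_k\quad(k\ge1).
\end{equation}
Summing proves \eqref{eq:marks1}.

For \eqref{eq:marks2}, we use the fact that one node has little influence on $a'$.
Fix $1\le m\le n$, and put $P_k=\E[a_{m-1}'\mid\cF_k]$ for $0\le k<m$. For $1\le k<m$, iterate the
recursion in \eqref{eq:identities}. It writes $a_{m-1}'$ as $\widetilde\beta a_{k-1}'$, with
$0\le\widetilde\beta\le1/2$, plus a combination of $z_k',\ldots,z_{m-1}'$ whose coefficients are
deterministic, nonnegative, and have sum at most two. By Lemma~\ref{lem:martingale},
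\begin{equation}\label{eq:P}
 P_k=\widetilde\beta a_{k-1}'+\frac{a_{k-1}'}N\sum_{v\in\cT_k}w_v'\widetilde h(x_v)
\end{equation}
for a deterministic function $0\le\widetilde h\le2b$. Conditioning on $\cF_{k-1}$ shows that
$P_{k-1}\le3ba_{k-1}'$.

Consider the summand of $Y_k$ indexed by $v$. Given $\cF_{k-1}$, it is independent of the terms
of \eqref{eq:P} with other indices, and the term with index $v$ is at most $2ba_{k-1}'/N$.
All terms are nonnegative, so
\[
 \E[P_kY_k\mid\cF_{k-1}]\le\bigl(P_{k-1}+2ba_{k-1}'/N\bigr)\E[Y_k\mid\cF_{k-1}].
\]
Write $Q_k=\E[a_{k-1}'Y_k]$. By \eqref{eq:drift},
\[
 \E[P_kY_k]\le\E[P_{k-1}Y_{k-1}]+3b\,\E[a_{k-1}'\Xi_{k-1}]+2bQ_k/N\qquad(1\le k<m).
\]
Also $Q_m\le\E[P_{m-1}Y_{m-1}]+\E[a_{m-1}'\Xi_{m-1}]$, since $P_{m-1}=a_{m-1}'$. Therefore
\[
 Q_m\le3b\sum_{k=0}^{n-1}\E[a_k'\Xi_k]+\frac{2b}N\sum_{k=1}^{m-1}Q_k\qquad(1\le m\le n).
\]
Induction on $m$ bounds $Q_n$ by $(1+2b/N)^n\le e^{2b}$ times the first term.
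This is \eqref{eq:marks2}.
\end{proof}

\section{Assembling the base filter}\label{app:base}
The normalizers feed each discrepancy back into the whole population. We first bound the
weights in terms of this feedback, and then show that the feedback can be absorbed. Put
\[
 \Delta_k=\E(a_k-a_k')^2,\qquad \Delta=\sum_{k=0}^T\Delta_k<\infty.
\]

\begin{lemma}[Squared discrepancy of the weights]\label{lem:energy}
If $g,g'$ are $b$-stable and $N\ge8b^2T$, then for every $n\le T$,
\[
 \E\Bigl[a_{n-1}a_{n-1}'\sum_{v\in\cT_n}(w_v-w_v')^2\Bigr]\le CNT(D^2+\Delta).
\]
\end{lemma}
\begin{proof}
By symmetry it suffices to treat $(w_v-w_v')_+^2$. Apply \eqref{eq:marks2} with $\psi=1$ to the
marks $y_v$ of Lemma~\ref{lem:phase}. Since $\kappa^{-1}=2T$, it remains to show that
\begin{equation}\label{eq:source}
 \E\Bigl[a_ka_k'\sum_{v\in\cT_k}w_v(q_v-q_v')_+^2\Bigr]
 \le CN\Bigl[\eta_k\bigl((g_k-g_k')^2\bigr)+(\lambda_k-\lambda_k')^2+\Delta_k+\Delta_{k-1}\Bigr].
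\end{equation}
Drop the index $k$ from $g,\nu,\lambda$. Considering the cases $\nu\ge\nu'$ and $\nu<\nu'$ gives
\[
 B(q_v-q_v')_+\le\frac{|g-g'|(x_v)}{\max(\nu,\nu')}+\frac{g(x_v)}\nu\Bigl(1-\frac\nu{\nu'}\Bigr)_+.
\]
We have $a_k=a_{k-1}\nu/\lambda$, so $a_ka_k'/\max(\nu,\nu')^2\le b^2a_{k-1}a_{k-1}'$.
The weights $w_v$ are marks with zero sources. By \eqref{eq:marks2} with $\psi=(g-g')^2$, the
first term contributes at most $CN\eta_k((g-g')^2)$ to \eqref{eq:source}.

Since $\sum_vw_vg(x_v)^2\le N\nu$, the second term contributes at most
$CN\,\E[a_ka_k'\nu^{-1}(1-\nu/\nu')_+^2]$. The ratio $\nu/\nu'$ is the product of the three
ratios on the right below, so
\[
 \Bigl(1-\frac\nu{\nu'}\Bigr)_+\le\Bigl(1-\frac\lambda{\lambda'}\Bigr)_+
 +\Bigl(1-\frac{a_k}{a_k'}\Bigr)_++\Bigl(1-\frac{a_{k-1}'}{a_{k-1}}\Bigr)_+.
\]
Multiply each of the three squares by $a_ka_k'/\nu$. We use the inequality
$st(1-s/t)_+^2\le(s-t)^2$ for $s,t>0$. For the first two products we use $1/\nu\le2b$, and for
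the third we use $a_ka_k'/\nu\le b^2\nu'a_{k-1}a_{k-1}'$. The products are at most
\[
 2b^3a_ka_k'(\lambda-\lambda')^2,\qquad 2b(a_k-a_k')^2,\qquad b^2\nu'(a_{k-1}-a_{k-1}')^2.
\]
Finally, $\E[a_ka_k']\le8$ and $\E[\nu'\mid\cF_{k-1}]\le3/2$. This proves \eqref{eq:source}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Unbiasedness and \eqref{eq:basevar} follow from Lemma~\ref{lem:martingale}. The output is
computed from finitely many bounded values $g_k(x_v)$, $f(x_v)$, and $U_v$ by a fixed sequence
of sums, products, maxima, minima, and divisions by numbers at least $1/(2b)$ or by constants.
It is therefore Lipschitz, uniformly in the seed. We prove the remaining claims for a
sufficiently large $C_0\ge8b^2$.

\paragraph{Step 1: compare the functions $h_k$.}
Fix $n\le T$ and functions $f,f'$ of the first $n$ noises, bounded by one. Replace the factors
in the definition of $h_k$ one at a time. Stability of $g'$ bounds the integral of the primed
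factors after the replaced one, so
\[
 |h_k-h_k'|\le b\sum_{j=k}^n\Ek_k\bigl[\bar g_k\cdots\bar g_{j-1}|\bar g_j-\bar g_j'|\bigr]
 +\Ek_k\bigl[\bar g_k\cdots\bar g_n|f-f'|\bigr].
\]
By Cauchy--Schwarz and stability of $g$, the square of the $j$th integral is at most
$b\,\Ek_k[\bar g_k\cdots\bar g_{j-1}(\bar g_j-\bar g_j')^2]$. Its $\eta_k$-mean is therefore at
most $b\,\eta_j((\bar g_j-\bar g_j')^2)$. The last integral is handled in the same way. Since
$|\bar g_j-\bar g_j'|\le b|g_j-g_j'|+b^2|\lambda_j-\lambda_j'|$, we obtain
\begin{equation}\label{eq:hdiff}
 \eta_k\bigl((h_k-h_k')^2\bigr)\le CTD^2+C\pi_n\bigl((f-f')^2\bigr).
\end{equation}

\paragraph{Step 2: compare the martingales.}
For $a,a'>0$, $w,w'\in[0,1]$, and $|h|,|h'|\le b$,
\begin{align*}
 (awh-a'w'h')^2&\le2b^2(aw-a'w')^2+2\min(aw,a'w')^2(h-h')^2\\
 &\le4b^2aa'(w-w')^2+4b^2(a-a')^2(w+w')+2aa'w(h-h')^2.
\end{align*}
Apply this to the summands of $N(M_k-M_k')$, which are independent given $\cF_{k-1}$.
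Sum over $v\in\cT_k$ and take expectations. The first term is bounded by
Lemma~\ref{lem:energy}. The second is at most $8b^2N\Delta_{k-1}$ by \eqref{eq:identities}.
The third is bounded by \eqref{eq:marks2} for the marks $w_v$, followed by \eqref{eq:hdiff}.
Adding the variances of the martingale increments gives
\begin{equation}\label{eq:prebound}
 \Var(M_n-M_n')\le\frac CN\Bigl[T^2(D^2+\Delta)+T\pi_n\bigl((f-f')^2\bigr)\Bigr].
\end{equation}

\paragraph{Step 3: absorb the feedback.}
By \eqref{eq:identities},
\[
 a_k-a_k'=(z_k-z_k')+\beta_k(a_{k-1}-a_{k-1}')+(\beta_k-\beta_k')a_{k-1}'.
\]
Here $\beta_k\le1/2$ and $|\beta_k-\beta_k'|\le b|\lambda_k-\lambda_k'|$. The triangle inequality
for the norm $(\sum_k\E X_k^2)^{1/2}$ yields $\Delta\le C\sum_k\E(z_k-z_k')^2+CD^2$.
Both $z_k$ and $z_k'$ have mean one. Hence \eqref{eq:prebound} with $f=f'=1$ gives
\[
 \Delta\le C_1\frac{T^3}N(D^2+\Delta)+C_1D^2
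\]
for some $C_1=C_1(b)$. If $C_0\ge2C_1$, then $\Delta\le CD^2$. Substitution in
\eqref{eq:prebound} proves \eqref{eq:basediff}.

\paragraph{Step 4: count the live nodes.}
Let $L_n$ be the number of live nodes in $\cT_n$. By \eqref{eq:livestep}, their indicators are
marks with $\Sigma_k=\kappa W_k$. Conditional independence gives $\E W_k^2\le N^2+N$, so
$\E[a_kW_k]\le4N$. Equation \eqref{eq:marks1} now gives $\E[a_{n-1}L_n]\le CN$.

To remove the factor $a_{n-1}$, let $\tau$ be the first $k$ with $|z_k-1|>1/2$, and let
$\tau=\infty$ if there is none. On the event $\{\tau\ge k\}\in\cF_{k-1}$, the recursion gives
$1/2\le a_{k-1}\le3$. Fix $j\le T$, and consider the martingale \eqref{eq:martingale} with
terminal value $z_j$. On $\{\tau\ge k\}$, the summands of $M_k$ lie in $[0,3b/N]$, and their
conditional second moments sum to at most $9b^2/N$. Since $e^x\le1+x+x^2$ for $|x|\le1$, on
this event
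\[
 \E\bigl[e^{s(M_k-M_{k-1})}\mid\cF_{k-1}\bigr]\le e^{9b^2s^2/N}\qquad(|s|\le N/(3b)).
\]
On $\{\tau=j\}$ we have $|M_{j\wedge\tau}-1|>1/2$. Exponential Markov for the stopped
martingale, with $s=\pm N/(36b^2T)$, and a union bound over $j$ give
\[
 \Pp\{\tau\le T\}\le2T\exp\bigl(-N/(144b^2T)\bigr)\le B^{-T}
\]
when $C_0$ is large. Since $L_n\le NB^T$ always, $\E L_n\le2\E[a_{n-1}L_n]+N\le CN$.
\end{proof}

\section{The renewal construction}\label{app:renewal}
Throughout this appendix, $\phi$ and $\phi'$ satisfy \eqref{eq:positive}, and
$\delta=\|\phi-\phi'\|$. Every model on the segment between them also satisfies
\eqref{eq:positive}. Put $t_m=4K\rho^m$, and let $\pi_I$ be the law of the noises in $I$ with
density $H_I/V_I$.

\begin{lemma}[Cuts are frequent]\label{lem:cuts}
There is $r=r(K,\rho)\in(0,1)$ with the following property. Suppose windows $J$ are open
independently, with probabilities at most $1-e^{-t_{|J|}}$. Then $n$ given consecutive integers
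contain no cut with probability at most $Cr^n$.
\end{lemma}
\begin{proof}
Let $p_0=\exp(-\sum_mmt_m)\in(0,1)$. Choose an integer $s$ so large that
\[
 \sum_{m>s}mt_m(1-p_0)^{-2m/s}\le p_0/2.
\]
This is possible because $(1-p_0)^{-2/s}\le\rho^{-1/2}$ for large $s$. Among the given integers,
take $d=\lfloor n/s\rfloor$ test points at spacing $s$. A window of length at most $s$ covers
at most one of them. The test points therefore escape all such open windows independently,
each with probability at least $p_0$.

Let $X$ be the number of test points covered by longer open windows. A window of length $m>s$
covers at most $2m/s$ test points, and at most $dm$ windows of that length cover any.
The probability that all test points are covered is thus at most
\[
 \E(1-p_0)^{d-X}\le(1-p_0)^d\prod_{m>s}\bigl(1+t_m(1-p_0)^{-2m/s}\bigr)^{dm}\le e^{-p_0d/2}.
 \qedhere
\]
\end{proof}

\begin{lemma}[Long windows and single cuts]\label{lem:windows}
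For a window $I$ of length $m$, at every value of the noise,
\begin{equation}\label{eq:iota}
 0\le\iota_I\le Cr^m,\qquad |\iota_I-\iota_I'|\le Cm^2r^m\delta.
\end{equation}
For $i<j<k$, the quantity $\Psi=\log V_{(i,k]}-\log V_{(i,j]}-\log V_{(j,k]}$ satisfies
\begin{equation}\label{eq:Psi}
 \Psi\ge0,\qquad |\Psi-\Psi'|\le C\delta.
\end{equation}
\end{lemma}
\begin{proof}
The first bound in \eqref{eq:iota} is Lemma~\ref{lem:cuts}. Regard $\iota_I$ as a function of the
numbers $\phi_J$. Let $\mathcal E$ be the increasing event that $I$ has no interior cut, and let
$\overline\Pp$ open each $J\subseteq I$ with probability exactly $1-e^{-t_{|J|}}$. Then
\[
 0\le\frac{\partial\iota_I}{\partial\phi_J}\le\overline\Pp\{\mathcal E\mid J\text{ is open}\}
 \le\frac{\overline\Pp(\mathcal E)}{1-e^{-t_{|J|}}}\le Cr^m\rho^{-|J|}.
\]
There are at most $m^2$ windows $J$, and $|\phi_J-\phi_J'|\le\delta\rho^{|J|}$.
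This proves the second bound.

The inequality $\Psi\ge0$ follows from $H_{(i,k]}\ge H_{(i,j]}H_{(j,k]}$ and independence of the
noises. Put $\psi=\phi'-\phi$. At any model on the segment, the derivative of $\log V_I$ in
direction $\psi$ is $\sum_{J\subseteq I}\pi_I(\psi_J)$. Windows that cover $j$ contribute at most
$\delta\sum_mm\rho^m$ in absolute value to the derivative of $\Psi$. For
$J=(l,l+m]\subseteq(j,k]$, we claim that
\begin{equation}\label{eq:mixing}
 |\pi_{(i,k]}(\psi_J)-\pi_{(j,k]}(\psi_J)|\le C\delta\rho^mr^{l-j}.
\end{equation}
Draw noises independently from $\pi_{(i,k]}$ and $\pi_{(j,k]}$, and give each its own open
windows. Relative to the original noise law, such a configuration has weight proportional to
$\prod_{J'\text{ open}}(e^{\phi_{J'}}-1)$. Given a cut at $l_0$, its parts on the two sides of
$l_0$ are therefore independent, and the right part has the law of a configuration on
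$(l_0,k]$. Given that $l_0$ is a cut of both configurations, the left parts determine whether
it is the first common cut in $\{j,\ldots,l\}$. Conditionally on that event, $\psi_J$ has the
same law in both configurations.

The difference in \eqref{eq:mixing} is thus at most $2\delta\rho^m$ times the probability of no
common cut in $\{j,\ldots,l\}$. Given both noises, the union of the two open families satisfies
the hypothesis of Lemma~\ref{lem:cuts}. This proves \eqref{eq:mixing}, whose right side has sum
at most $C\delta$ over $l\ge j$ and $m\ge1$. Windows inside $(i,j]$ are handled by reflection.
Integrating the derivative along the segment proves \eqref{eq:Psi}.
\end{proof}

\begin{lemma}[Errors of the window estimates]\label{lem:errors}
The potentials \eqref{eq:potentials} are $b$-stable. For a window $I$ of length $m$, let
$\eps_I=(\widehat\zeta_I-\zeta_I)/V_I$. With $s_I^2=Cm^{12}r^{2m}/N$,
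\[
 \E\eps_I=0,\qquad \E\eps_I^2\le s_I^2,\qquad \E(\eps_I-\eps_I')^2\le\delta^2s_I^2.
\]
\end{lemma}
\begin{proof}
Since $g_k\ge1/b$, we have $\lambda_k\ge1/b$. In the product $g_k\cdots g_n$, only windows
containing $k$ involve the noises up to time $k$. Their total contribution to the exponent lies
in $[0,\Lambda]$. Thus any two values of $\Ek_k[\bar g_k\cdots\bar g_n]$ have ratio at most $b$.
This function has $\eta_k$-mean one, so \eqref{eq:stable} holds.

Put $X=e^{\Lambda m}\widehat\gamma_I(\iota_I)/V_I$. This is the output of the base filter divided
by its normalizing constant. Its mean is $\mu=\pi_I(\iota_I)=\zeta_I/V_I$. Hence
$\eps_I=\chi_IX/\alpha_m-\mu$ is centered, and
\begin{equation}\label{eq:coin}
 \E\eps_I^2=\alpha_m^{-1}\Var X+(\alpha_m^{-1}-1)\mu^2.
\end{equation}
Both models use the same coin, so the same identity holds for $\eps_I-\eps_I'$, $X-X'$, and
$\mu-\mu'$. The choice of parameters gives
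\[
 (\alpha_mN_m)^{-1}=m^5/N,\qquad \alpha_m^{-1}-1\le2C_0m^8/N.
\]

We have $|g_k-g_k'|\le|\log g_k-\log g_k'|\le C\delta$. The logarithms of the normalizing
constants within $I$ therefore differ by at most $Cm\delta$. It follows that
$|\lambda_k-\lambda_k'|\le Cm\delta$ and $D^2\le Cm^3\delta^2$. It also follows that $\pi_I$ and
$\pi_I'$ are within $Cm\delta$ in total variation. Apply Theorem~\ref{thm:base} to
$f=\iota_I/(Cr^m)$ and $f'=\iota_I'/(Cr^m)$, and use \eqref{eq:iota}. We obtain
\[
 \Var X\le\frac{Cmr^{2m}}{N_m},\quad \mu\le Cr^m,\quad
 \Var(X-X')\le\frac{Cm^5r^{2m}\delta^2}{N_m},\quad |\mu-\mu'|\le Cm^2r^m\delta.
\]
Substitution in \eqref{eq:coin} proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Cost and continuity.} A filter on a window of length $m$ has at most $CN_mm$ live nodes in
expectation. Each evaluates at most $m$ functions $\phi_J$, at cost at most $m$ each. Each live
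leaf needs $O(m^2)$ further operations for $\iota_I$. The expected cost of the window is thus at
most $C\alpha_mN_mm^3=CNm^{-2}$. There are at most $T$ windows of each length. The coins and the
recursion \eqref{eq:final} cost $O(T^2)$. The total is at most $CNT$.

By Theorem~\ref{thm:base} and \eqref{eq:iota}, each $\widehat\zeta_I$ is bounded and Lipschitz in
$\phi$, uniformly in the seed. The same is then true of $\widehat Z$, which is a polynomial in
these estimates. All the estimates are nonnegative. For $|I|=1$ we have $\alpha_1=1$ and
$\iota_I=1$, so $\widehat\zeta_I$ is an average of values $e^{\phi_I}\ge1$.
Hence $\widehat Z\ge1$.

\emph{Mean and variance.} The recursion computes
$\widehat Z=\sum_{\mathcal P}\prod_{I\in\mathcal P}(\zeta_I+V_I\eps_I)$, summed over the partitions
of $(0,T]$ into windows. Expand the products and use \eqref{eq:renewal} to get
\[
 R=\sum_{\cS}p_{\cS}\,\eps_{\cS},\qquad \eps_{\cS}=\prod_{I\in\cS}\eps_I.
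\]
Here $\cS$ ranges over the families of pairwise disjoint windows. The coefficient $p_{\cS}$ is the
product of $V$ over the members of $\cS$ and over the maximal gaps that they leave in $(0,T]$,
divided by $V_{(0,T]}$. Splitting off these pieces one at a time writes $-\log p_{\cS}$ as a sum
of at most $2|\cS|$ quantities $\Psi$. By \eqref{eq:Psi},
\[
 p_\varnothing=1,\qquad 0<p_{\cS}\le1,\qquad |p_{\cS}-p_{\cS}'|\le C|\cS|\delta.
\]
The pairs $(\eps_I,\eps_I')$ are centered and independent across windows. Thus $\E R=1$, and terms
indexed by different families are orthogonal. Replacing factors one at a time and applying
Lemma~\ref{lem:errors} gives
\[
 \E(p_{\cS}\eps_{\cS})^2\le\prod_{I\in\cS}s_I^2,\qquad
 \E(p_{\cS}\eps_{\cS}-p_{\cS}'\eps_{\cS}')^2\le C|\cS|^2\delta^2\prod_{I\in\cS}s_I^2.
\]
Put $s=\sum_Is_I^2$. Since $\sum_mm^{12}r^{2m}<\infty$, we have $s\le CT/N\le C$. The sum of
$\prod_{I\in\cS}s_I^2$ over families of size $n$ is at most $s^n/n!$. Therefore
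\[
 \E(R-1)^2\le e^s-1\le\frac{CT}N,\qquad
 \E(R-R')^2\le C\delta^2(s+s^2)e^s\le\frac{CT\delta^2}N.\qedhere
\]
\end{proof}

\section{Lower bounds for every estimator}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\delta\in(0,K]$, and divide $[0,1)$ into $8N$ equal cells. Draw independent fair signs
$\sigma_{k,i}$ for $k\le T$ and $i\le8N$. Let $\phi_{(k-1,k]}$ equal $\rho\delta\sigma_{k,i}$ on
cell $i$, and let $\phi_I=0$ for all longer windows. Then $\|\phi\|=\delta$, and
\[
 G:=\frac1{Z(\phi)}=\prod_{k=1}^TG_k,\qquad
 G_k=\Bigl(\frac1{8N}\sum_ie^{\rho\delta\sigma_{k,i}}\Bigr)^{-1}\in[e^{-K},e^K].
\]
Each evaluation reveals at most one sign. Condition on the seed and on the answers received in
the run on $\phi$, and write $\E_*$ and $\Var_*$ for conditional moments. The unread signs remain
independent and fair. Let $n_k$ be their number at time $k$. By Markov's inequality,
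$\sum_kn_k\ge4NT$ with probability at least $3/4$.

On $[e^{-K},e^K]$ we have $|1/x-1/y|\ge e^{-2K}|x-y|$. Hence
$\Var_*G_k\ge e^{-4K}n_k\sinh^2(\rho\delta)/(8N)^2$. On the preceding event,
\[
 \frac{\E_*G^2}{(\E_*G)^2}=\prod_k\Bigl(1+\frac{\Var_*G_k}{(\E_*G_k)^2}\Bigr)\ge1+x,\qquad
 x=\frac{e^{-6K}\rho^2\delta^2T}{16N}\le1.
\]
For numbers $Y,Y'$ fixed by the conditioning, minimizing over $Y$ shows that
\[
 \E_*(YG-Y')^2\ge(Y')^2\Bigl(1-\frac{(\E_*G)^2}{\E_*G^2}\Bigr)\ge(Y')^2x/2.
\]
Take $Y=\widehat Z(\phi)$, so that $YG=R(\phi)$. For the first claim, take $Y'=1$ and $\delta=K$.
For the second, take $Y'=R(0)$, which depends only on the seed. Both $R(0)\ge1/2$ and
$\sum_kn_k\ge4NT$ hold with probability at least $1/2$. In each case the claimed bound holds on
average over the signs, and hence for some choice of them.
\end{proof}

\section{State-space models and gradients}\label{app:ssm}
\begin{proof}[Proof of Proposition~\ref{prop:ssm}]
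Constants here depend on $L$ and $\rho$. The cost claim follows from \eqref{eq:ssm}, and the bounds
for windows of length one follow directly from the hypotheses. Let $I=(j,k]$ have length
$m\ge2$, and fix the noise. Let $\Phi_\theta(x)$ be the value of $\ell_k^\theta$ at time $k$ when the
simulator starts from $x$ at time $j+1$. Put $x_\theta=F_{j+1}^\theta(x_*,\xi_{j+1})$. Then
$\phi_I^\theta=\Phi_\theta(x_\theta)-\Phi_\theta(x_*)$.

The derivative $\partial_x\Phi_\theta$ is a product of $\partial_x\ell_k$ and $m-1$ factors
$\partial_xF$. Its norm is at most $L\rho^{2m-2}$, so $|\phi_I^\theta|\le L^2\rho^{2m-2}$.
Trajectories from the same point under $\theta$ and $\theta'$ stay within
$L|\theta-\theta'|/(1-\rho^2)$ of each other. Replacing the $m$ factors one at a time gives
\[
 \|\partial_x\Phi_\theta-\partial_x\Phi_{\theta'}\|\le Cm\rho^{2m-4}|\theta-\theta'|.
\]
Now write
\[
 \phi_I^\theta-\phi_I^{\theta'}
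 =\bigl[(\Phi_\theta-\Phi_{\theta'})(x_\theta)-(\Phi_\theta-\Phi_{\theta'})(x_*)\bigr]
 +\bigl[\Phi_{\theta'}(x_\theta)-\Phi_{\theta'}(x_{\theta'})\bigr].
\]
By convexity and the diameter bound, each bracket has absolute value at most
$Cm\rho^{2m-4}|\theta-\theta'|$. Since $m\rho^{2m-4}\le C\rho^m$, this proves \eqref{eq:family}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gradient}]
By Theorem~\ref{thm:upper}, $\widehat Z$ is bounded above and below by positive constants that do
not depend on the seed or the model. Thus $\widehat Z$, $\log\widehat Z$, and $R$ are Lipschitz in
$\theta$, uniformly in the seed. The theorems of Rademacher and Fubini give almost sure
differentiability at almost every $\theta$. At such a point, dominated convergence gives the two
gradient identities. It also turns the second bound in \eqref{eq:rate} into
$\E(\partial_{\mathbf u}R)^2\le CT/N$. Finally,
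$\partial_{\mathbf u}\log\widehat Z-\partial_{\mathbf u}\log Z=\partial_{\mathbf u}R/R$.
Chebyshev's inequality gives $\Pp\{R<1/2\}\le CT/N$ and
$\Pp\{|\partial_{\mathbf u}R|>(t/2)\sqrt{T/N}\}\le C/t^2$. Adding these proves the last claim.
\end{proof}

\end{document}
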